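# Nearly Tight Query Bounds for Artificial Competition under a Joint Overcharge Cap with Correlated Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient auction can earn more by pricing each bidder against an artificial competitor, at the risk of charging her more than she bid. Balcan, Prasad, and Sandholm cap this risk one bidder at a time, and their auction for correlated bidders consults one conditional value distribution per bidder. We ask whether the cap can cover the whole auction, so that with probability $1-\alpha$ *none* of the $n$ bidders is overcharged. Our designer faces an arbitrarily correlated prior. He may sample it, and he may query any bidder's distribution given all other bids. We measure the revenue gained over weakest-competitor VCG. First, we prove an unconditional lower bound: at $\alpha=1/n$, guaranteeing any constant fraction of the optimal gain takes $n^{\Omega(\log n)}$ queries, even when winner determination is trivial. Second, we give an auction with a nearly matching tradeoff for every combinatorial market. For $\alpha=n^{-a}$, with $a>0$ fixed and $r$ a sufficiently large constant, the best fraction that $n^r$ queries can guarantee is $n^{-a/(r\pm O(1+a))}$.

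## 1 Introduction

The Vickrey-Clarke-Groves (VCG) auction allocates efficiently but can collect little revenue. Balcan, Prasad, and Sandholm (2025) raise its prices with artificial competitors. They relax individual rationality (IR) to $(\pi,\kappa)$-IR, under which each bidder is overcharged with probability at most $1-\pi$, and never by more than $\kappa$. Their auctions separate across bidders: the price for bidder $i$ needs only her value distribution given the other bids. They interpret $\pi=99\%$ as an auction that is efficient and IR in 99% of its runs.

That interpretation asks for more than the definition provides. If $n$ bidders are independently overcharged with probability 1% each, a run is free of overcharges with probability $0.99^n$. The union bound repairs this by dividing the risk budget by $n$. It can waste much of the budget, since a designer who makes overcharges coincide pays for them only once. He must arrange this without letting any price depend on the bid of the person who pays it.

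This paper asks: *how much of the prior must the designer inspect to obtain good revenue with a guarantee for the whole auction?*

### Summary of Contributions and Related Work

**A superpolynomial lower bound** Let $\alpha$ bound the probability that anyone is overcharged. For integers $d\ge2$ and large $n$, we construct correlated priors on which $\alpha(n/16d)^{d-1}$ sample and conditional-distribution queries secure only an $O(\alpha^{1/d})$ fraction of the optimal gain over weakest-competitor VCG (Theorem 3.1). The designer may be adaptive, randomized, and computationally unbounded. For smaller $\alpha$ the bound extends to total revenue and to bidders who refuse overcharges (Corollary 3.4).

**A nearly matching auction** For every market, every prior, and every $d\le n$, we obtain an $\Omega(\alpha^{1/d}/d)$ fraction with $(n/\alpha)^{O(1)}(1+n/d)^d$ queries (Theorem 4.1). For inverse-polynomial $\alpha$, the two theorems determine the exponent of the tradeoff up to an additive term that does not grow with $d$ (Corollary 4.2).

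**Related work** Weakest competitors are due to Krishna and Perry (1998) and, in prior-free form, to Balcan, Prasad, and Sandholm (2023). The contrast between individual and joint caps is classical in chance-constrained optimization (Nemirovski and Shapiro 2006). We know of no earlier query bounds for auctions under a joint cap.

Conditional-distribution oracles in auction design go back to Ronen (2001) and Ronen and Saberi (2002). For one item under exact IR, they give constant approximations efficiently (see also Dobzinski, Fu, and Kleinberg 2011). That literature also allows conditioning on fewer bidders, and running time polynomial in the number of values. We condition on all other bids, and our hard priors have exponentially many values.

The closest techniques come from local computation algorithms. Behnezhad, Roghani, and Rubinstein (2023) prove a $\Delta^{\Omega(1/\varepsilon)}$ query bound for matching with additive error $\varepsilon$ in graphs of degree $\Delta$. We borrow their label-guessing game on a tree and their idea of a hierarchy that erases information. Our construction must produce a polynomial approximation gap and must live in a product of type spaces. A switching argument then gives the sharp exponent. Azarmehr et al. (2025) obtain quasi-polynomial bounds for constant-factor matching, for non-adaptive algorithms.

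Our auction adapts the local simulation of random greedy matching (Nguyen and Onak 2008; Yoshida, Yamamoto, and Ito 2009; Behnezhad 2021) and the use of repeated maximal matchings in load balancing (Assadi, Bernstein, and Langley 2020).

## 2 Problem Formulation, Joint Overcharge Caps, and Our Query Model

There are $n\ge2$ bidders. Their valuation profile $\boldsymbol v$ is drawn from a prior $D$ on a known compact convex type space $\Theta$. Let $w(\boldsymbol v)$ be the maximum welfare, and let $\underline w_i(\boldsymbol v_{-i})=\min\{w(\tilde v_i,\boldsymbol v_{-i}):(\tilde v_i,\boldsymbol v_{-i})\in\Theta\}$. The weakest-competitor VCG (WCVCG) auction allocates efficiently and leaves bidder $i$ the utility
$$s_i(\boldsymbol v)=w(\boldsymbol v)-\underline w_i(\boldsymbol v_{-i})\ge0,$$
which we call her *margin*.

**Surcharges** An $\boldsymbol f$-VCG auction prices bidder $i$ against a competitor $f_i(\boldsymbol v_{-i})$. This adds the *surcharge* $t_i=w(f_i(\boldsymbol v_{-i}),\boldsymbol v_{-i})-\underline w_i(\boldsymbol v_{-i})$ to her WCVCG price. Any nonnegative surcharge is obtained by raising a bid of the weakest competitor. A negative surcharge can be raised to zero at no risk. We therefore work with nonnegative surcharges directly.

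Bidder $i$ is *overcharged* if $t_i>s_i$. Capping overcharges at $\kappa$ throughout $\Theta$ means $t_i\le\kappa$, and we scale so that $\kappa=1$. Except in Corollary 3.4, bidders accept such overcharges, so the auction is efficient. It is incentive compatible (IC) because $t_i$ does not depend on $v_i$.

**Definition 2.1** (Joint IR). A probability distribution over $\boldsymbol f$-VCG auctions is *jointly $(1-\alpha,1)$-IR* if all surcharges lie in $[0,1]$ and its *risk* $\Pr[\exists i:t_i>s_i]$ is at most $\alpha$. Its *gain* is $\mathbb E\sum_it_i$. We write $\mathsf{OPT}$ for the supremum of the gain over such auctions, given full knowledge of $D$.

Surcharging everybody by 1 with probability $\alpha$ shows that $\alpha n\le\mathsf{OPT}\le n$.

**Definition 2.2** (Query model). A *query* returns either a sample from $D$ or, for a chosen $i$ and $\boldsymbol u_{-i}$, the entire conditional distribution of $v_i$ given $\boldsymbol v_{-i}=\boldsymbol u_{-i}$. It returns $\bot$ if $\boldsymbol u_{-i}$ is outside the support. A *$Q$-query auction* computes each $t_i$ from $\boldsymbol v_{-i}$, random bits, and at most $Q$ adaptive queries. The $n$ computations may share random bits and queries made before bidding. Risk and gain are averaged over all this randomness.

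The auction in Theorem 3.4 of Balcan, Prasad, and Sandholm (2025) is a 1-query auction.

## 3 The Limits of Query-Efficient Competition

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ be an integer, $0<\rho\le1/2$, $n\ge16d/\rho$, and $0<\alpha\le\rho^d/2$. There is a market with $n$ single-minded bidders such that, if*
$$Q\le\rho\left(\frac{\rho n}{16d}\right)^{d-1},$$
*then every $Q$-query auction that is jointly $(1-\alpha,1)$-IR for all finitely supported priors gains at most $C\rho\cdot\mathsf{OPT}$ on one of them.*

The form quoted in the introduction is the case $\rho=(2\alpha)^{1/d}$.

### The Hard Priors

**The market** Let $m=\lceil n/2\rceil$ and $k=n-m$. Bidder $i$ wants only item $i$, and
$$\Theta=\Big\{\boldsymbol v\in[0,1]^n:\sum_iv_i\ge k\Big\}.$$
Efficiency gives every bidder her item. The margins are $s_i(\boldsymbol v)=\min\{v_i,\sum_jv_j-k\}$.

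**Heights and levels** Let $P(h)\propto\rho^h$ on $\{0,\dots,d\}$, and put $\sigma=P(d)\in[\rho^d/2,\rho^d]$. Let $B$ be Bernoulli$(1/m)$. Independently, let $U$ equal $d$ with probability $1/2$ and otherwise be uniform on $\{1,\dots,d-1\}$. Given a *height* $h$, let $q(\cdot\mid h)$ be the distribution of the *level*
$$\min\{h+B\cdot\mathbf 1[h\le d-2],\ U\}.\tag{1}$$
Put $\nu(j)=\sum_hP(h)q(j\mid h)$. Define a distribution $\varphi$ on levels by $\varphi(0)=\sigma$ and $\varphi(j)=c\,\nu(j)$ for $j\ge1$, where $c=(1-\sigma)/(1-\nu(0))$.

**A hidden set of points** A *line* in $[T]^m$ is a set obtained by fixing all coordinates but one. Give each line $\ell$ an independent level $L(\ell)\sim\varphi$. Given the levels, form a multiset $Z$. Independently for each position $x\in[T]^m$ and each $h$, put a Poisson number of points of height $h$ at $x$, with mean
$$\mu(x,h)=\frac{\Delta}{T}\,P(h)\prod_{\ell\ni x}\frac{q(L(\ell)\mid h)}{\varphi(L(\ell))},\qquad\Delta=\frac m\sigma.$$
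Then $M:=\mathbb E|Z|=\Delta T^{m-1}$. Call $Z$ *regular* if $|Z|<2M$. The notation $o(1)$ refers to $T\to\infty$ with all other parameters fixed.

**The prior** Identify $z\in[T]$ with the *small value* $\sigma z/(nT)$. Put $b=\alpha/(4\sigma)\le1/4$. For regular $Z$, the prior $D_Z$ has three parts.

- *Strong profiles* have total mass $1-2b$. A uniformly random set of $k+1$ bidders has value 1. The others have independent uniform small values.
- *Weak profiles* have mass $b/(M\binom nk)$ for each $k$-set $S$ and each point of $Z$. The bidders in $S$ have value 1. The other $m$ bidders, in order, have the coordinates of the point as their small values.
- The remaining mass goes to a fixed *filler* profile with $k$ ones and $m$ zeros.

Bidders with value 1 in a strong profile have margin 1. All other margins are at most $\sigma$.

A pair $(S,\ell)$ specifies a bidder, namely the one at the free coordinate of $\ell$, together with all the other bids. Surcharging her earns money on the strong profile in which she has value 1. It overcharges her on the weak profiles given by the points of $\ell$.

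Lines of level $d$ contain only points of height $d$, and about half the lines through such a point have level $d$. Surcharging all these lines therefore makes overcharges coincide. Lines of levels $1,\dots,d-1$ also contain rare points that they share with no other line of their level, and these points make them expensive.

### Costly Lines Look Like Profitable Ones

Fix an auction as in Theorem 3.1. Let $y(S,\ell)$ be the probability that its surcharge at $(S,\ell)$ exceeds $\sigma$ under $D_Z$, with $y=0$ for irregular $Z$. Let $y_j=\mathbb E[y(S,\ell)\mid L(\ell)=j]$ for uniformly random $S$ and $\ell$. Full proofs of the next two lemmas are in App. A.

**Lemma 3.2.** *For large $T$, $\ \sum_{j=1}^{d-1}P(j-1)\,y_j\le32e\sigma$.*

*Proof sketch.* A constant fraction of the points of height $j-1$ lie on exactly one line of level $j$. Surcharges on different level-$j$ lines cannot share the risk of these points. □

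**Lemma 3.3.** $|y_d-y_{d-1}|\le Q\,(16d/(\rho n))^{d-1}+o(1)$.

*Proof sketch.* The auction effectively explores a random tree in which it can recognize only level 0. Information about the root must pass through $d-1$ rare descending steps. At each level it is far more likely to be erased by the variable $U$ in (1). Exchanging a descending step for an erasing step goes unnoticed up to the query that first exposes it. Each level therefore costs a factor of order $\rho n/d$. □

*Proof of Theorem 3.1.* We use the following estimates, verified in App. A:
$$\frac1{3\rho}\le c\le\frac2\rho,\qquad\nu(d)=\frac\sigma2,\qquad\nu(j)\le3\rho P(j-1)\quad(1\le j<d).\tag{2}$$

*The optimum.* For large $T$, three events hold together with probability at least $1/2$:

- $Z$ is regular (App. A).
- $Z$ has at most $4\sigma M$ points of height $d$ (Markov's inequality).
- At least a $\varphi(d)/2$ fraction of the lines have level $d$ (the law of large numbers).

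Suppose they hold. Surcharge 1 at every $(S,\ell)$ with $L(\ell)=d$, and 0 elsewhere. Only weak profiles of height $d$ have overcharges, so the risk is at most $4\sigma b=\alpha$. A random bidder with value 1 in a random strong profile faces a uniform $(S,\ell)$. Strong profiles alone therefore give
$$\mathsf{OPT}\ge(1-2b)(k+1)\frac{\varphi(d)}2\ge\frac{n\sigma}{48\rho}.$$

*The auction.* Surcharges of at most $\sigma$ contribute at most $n\sigma$. Larger surcharges on bidders with margin at most $\sigma$ are overcharges, so they contribute at most $n\alpha\le n\sigma$. Count the gain as zero for irregular $Z$. Its average over $Z$ is then at most $2n\sigma+n\sum_j\varphi(j)y_j$.

Lemma 3.2 gives $y_{d-1}\le32e\rho^2$. Lemma 3.3 then gives $y_d\le32e\rho^2+\rho+o(1)$. By (2),
$$\sum_j\varphi(j)y_j\le\sigma+6\sum_{j=1}^{d-1}P(j-1)y_j+\frac\sigma\rho\,y_d=O(\sigma).$$
Hence some $Z$ satisfying the three events has gain $O(n\sigma)=O(\rho)\cdot\mathsf{OPT}$. □

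The same priors cover bidders who leave when overcharged. For them, the natural joint guarantee is that the allocation is efficient with probability at least $1-\alpha$.

**Corollary 3.4.** *If also $\alpha\le\rho^{2d}/4$, then Theorem 3.1 holds with total revenue in place of gain. It then also holds for bidders who refuse all overcharges, with joint IR replaced by efficiency with probability at least $1-\alpha$.*

*Proof.* WCVCG collects nothing on strong profiles. Its revenue is thus at most $2bn=n\alpha/(2\sigma)\le n\sigma/2$, which gives the first claim.

For the second claim, Lemma 3.2 counts only overcharges of bidders with positive values, whose departure makes the allocation inefficient. A bidder with margin at most $\sigma$ never pays a surcharge above $\sigma$. So the auction still earns $O(n\sigma)$. The benchmark auction overcharges nobody on strong profiles, so it still earns at least $n\sigma/(48\rho)$. □

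## 4 Generating Competition with Nearly Optimal Query Complexity

We now show that the exponent in Theorem 3.1 is essentially correct. Only queries to the prior are counted.

**Theorem 4.1.** *For every market, every $\alpha\in(0,1)$, and every integer $1\le d\le n$, there is an auction that makes at most $(n/\alpha)^{O(1)}(1+n/d)^d$ queries in total. For every prior it is efficient, IC, and jointly $(1-\alpha,1)$-IR, and its gain is*
$$\Omega\!\left(\max\left\{\frac{\alpha^{1/d}}d,\ \frac1n\right\}\right)\cdot\mathsf{OPT}.$$

**Offers** Let $J=\lceil\log_2(4/\alpha)\rceil$ and $\tau=n/d$. An *offer* is a triple $e=(i,\boldsymbol v_{-i},g)$ with $g\in\{1,1/2,\dots,2^{1-J}\}$. It *hurts* the profile $\boldsymbol v=(v_i,\boldsymbol v_{-i})$, written $e\sim\boldsymbol v$, if $s_i(\boldsymbol v)<g$. Let $\beta(e)=\Pr[e\sim\boldsymbol v\mid\boldsymbol v_{-i}]$. Given a parameter $\lambda>0$, call $e$ *admissible* if $\lambda\beta(e)\le\tau g$.

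**Two recursive tests** The following procedures use fresh randomness in every call. Time runs over $[0,d]$.

- $\mathsf{Alive}(e,t)$ queries the conditional distribution for $e$. It returns false if $e$ is inadmissible or the answer is $\bot$. Otherwise it scans the arrivals $u\in(0,t)$ of a Poisson process of rate $\lambda/g$ in increasing order. At each arrival it draws $v_i$ from the conditional distribution, and it returns false if $e\sim\boldsymbol v$ and $\mathsf{Free}(\boldsymbol v,u)$ is true. It returns true if the arrivals run out.
- $\mathsf{Free}(\boldsymbol v,u)$ gives each offer $e\sim\boldsymbol v$ a rate-one Poisson process on $(\lfloor u\rfloor,u)$. It scans all the arrivals $u'$ in increasing order, and it returns false as soon as $\mathsf{Alive}(e,u')$ is true for the offer that arrived. It returns true if the arrivals run out.

For $p\in\{0,\dots,d\}$, *rule* $(\lambda,p)$ surcharges bidder $i$ the largest $g$ for which $\mathsf{Alive}((i,\boldsymbol v_{-i},g),p)$ is true. If there is none, her surcharge is 0. The auction uses samples to choose a rule and a probability of applying it.

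*Proof sketch of Theorem 4.1.* The tests simulate $d$ phases of greedy matching between offers and the profiles they hurt. The offers that survive a phase hurt mostly matched profiles, so their risk is bounded by the value matched in that phase. The optimal offers hurt few profiles, so most of their value survives every phase. Hence in some phase the surviving value shrinks by a factor of only $O(\alpha^{-1/d})$, and we use the survivors of that phase. A conserved quantity shows that each phase multiplies the average query count by about $1+n/d$. The full proof is in App. B. □

**Corollary 4.2.** *Consider the largest fraction of $\mathsf{OPT}$ that a jointly $(1-\alpha,1)$-IR auction can guarantee over all markets and priors.*

1. *There is an absolute constant $C'$ such that the following holds. Fix $a>0$ and $r>C'(1+a)$, and let $\alpha=n^{-a}$. With $n^r$ queries the fraction is $O(n^{-a/(r+a+3)})$ and $\Omega(n^{-a/(r-C'(1+a))})$, with constants depending on $a$ and $r$.*
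2. *For $\alpha=1/n$, any constant fraction requires $n^{\Omega(\log n)}$ queries, and $n^{O(\log n)}$ queries achieve $\Omega(1/\log n)$.*

*Proof.* For (1), apply Theorem 3.1 with $d=\lceil r+a\rceil+2$ and $\rho=(2\alpha)^{1/d}$. Then apply Theorem 4.1 with the largest $d$ that the query budget allows, which is at least $r-O(1+a)$. If that $d$ would be smaller than 1 for some $r>C'(1+a)$, enlarge $C'$.

For (2), apply Theorem 3.1 with $\rho$ a small constant and $d=\lfloor\log(n/2)/\log(1/\rho)\rfloor$. Then apply Theorem 4.1 with $d=\lceil\log_2n\rceil$. □

## 5 Conclusions and Future Research

With correlated bidders, a per-bidder overcharge cap can be enforced from one conditional distribution per bidder. Under an inverse-polynomial joint cap, every polynomial query budget loses a polynomial factor of the optimal gain in the worst case, and we identified its exponent asymptotically.

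Three questions remain. Our bounds leave a factor of $d$ in the gain, so we do not know whether quasi-polynomially many queries achieve a constant fraction. Our lower bound does not cover oracles that condition on fewer than $n-1$ bids. Finally, it needs correlation, since $n$ conditional queries reveal a product prior completely. For independent bidders, the corresponding question concerns calls to a winner-determination oracle.

## A Omitted Proofs From Section 3

**Elementary estimates** Note that $m\ge8d/\rho$ and $\sigma\le1/4$.

Level $d$ requires $h=d$ and $U=d$, so $\nu(d)=\sigma/2$. For $1\le j<d$, level $j$ requires $h\ge j-1$, and
$$q(j\mid j-1)=\frac{\Pr[U\ge j]}m\in\left[\frac1{2m},\frac1m\right],\qquad q(j\mid j)\ge\left(1-\frac1m\right)\Pr[U\ge j].$$
Hence $\nu(j)\le\sum_{h\ge j}P(h)+P(j-1)/m\le3\rho P(j-1)$. Also $\rho/2\le P(1)\le1-\nu(0)\le\rho+1/m\le2\rho$. This proves (2).

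Let $q^*(h\mid j)=P(h)q(j\mid h)/\nu(j)$. This distribution is supported on $h\ge j-1$, and on $h\ge j$ when $j\in\{0,d\}$. The display above gives
$$q^*(j-1\mid j)\le\eta:=\frac1{\rho(m-1)}\le\frac4{\rho n}\le\frac1{4d}.\tag{3}$$

Write $\mu(x)=\sum_h\mu(x,h)$ and $W=\Delta/\min_j\varphi(j)^m$, so that $\mu(x)\le W/T$. We take $T\ge W$. For $x\in\ell$,
$$\mathbb E[\mu(x)\mid L(\ell)=j]=\frac{\Delta_j}T,\qquad\Delta_j:=\frac{\Delta\nu(j)}{\varphi(j)}.$$
Crucially, $\Delta_j=\Delta/c$ is the same for all $j\ge1$.

The variables $\mu(x)$ and $\mu(x')$ are independent unless $x$ and $x'$ share a line. Thus $\operatorname{Var}|Z|\le M+mT^{m+1}(W/T)^2=o(M^2)$. So $|Z|/M\to1$ in $L^2$, and $Z$ is regular with probability $1-o(1)$. Both facts persist after conditioning on the level of one line.

*Proof of Lemma 3.2.* For a line $\ell$ of level $j\in\{1,\dots,d-1\}$, let $X_\ell$ count the points on $\ell$ that have height $j-1$ and lie on no other line of level $j$. Put $X_\ell=0$ for all other lines. No point is counted twice. The weak profiles alone therefore give, for every $Z$,
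$$\alpha\ge\frac bM\sum_\ell X_\ell\,\mathbb E_S[y(S,\ell)].\tag{4}$$

Condition on $L(\ell)=j$. Distinct positions on $\ell$ have disjoint sets of other lines, so $X_\ell$ is a sum of $T$ independent mixed Poisson variables. Its mean is
$$z_j=\frac{\Delta P(j-1)}{\varphi(j)}\,q(j\mid j-1)\big(1-q(j\mid j-1)\big)^{m-1}\ge\frac{\Delta P(j-1)}{2em\,\varphi(j)}.$$
Each Poisson parameter is at most 1, so the variance is at most $2z_j$. Chebyshev's inequality gives $\Pr[X_\ell<z_j/2]\le8/z_j$. For uniform $S$ and $\ell$ it follows that $\mathbb E[X_\ell\,y\mid L(\ell)=j]\ge z_jy_j/2-4$.

There are $mT^{m-1}$ lines. Taking expectations in (4) gives
$$4\sigma=\frac\alpha b\ge\frac m\Delta\sum_{j=1}^{d-1}\varphi(j)\left(\frac{z_jy_j}2-4\right)\ge\frac1{4e}\sum_{j=1}^{d-1}P(j-1)y_j-4\sigma.\qquad\square$$

### A Guessing Game on a Tree

Consider a rooted tree whose nodes alternate between lines and points. The root is a line of a specified level. Each line has infinitely many child points, and each point has $m-1$ child lines. Below a line of level $j$, heights are drawn independently from $q^*(\cdot\mid j)$. Below a point of height $h$, levels are drawn independently from $q(\cdot\mid h)$.

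A player may *probe* the root, or any line whose grandparent she has probed. A probe reveals whether the line has level 0.

**Lemma A.1.** *A player with $Q$ probes distinguishes root level $d-1$ from root level $d$ with advantage at most $Q(4d\eta)^{d-1}$.*

*Proof.* We may assume that the player is deterministic. Only finitely many nodes then matter. We generate all labels (heights and levels) from independent *marks*.

- Each non-root line has marks $(B,U)$, and its level is given by (1).
- Each point has a Bernoulli$(\eta)$ *flag* and an auxiliary uniform variable. By (3), its height can be a function of these marks and its parent's level $j$. We choose this function so that the height is at least $j$ if the point is unflagged, and at least $j-1$ if it is flagged.

*Witnesses.* Let $z$ be a line in the subtree of a node $u$. Walk from $u$ to $z$ with a counter that starts at $j$ and drops by one on entering a flagged point. The walk is *blocked* if it enters a line whose mark $U$ is at most the counter. Call $z$ a *$j$-witness for $u$* if the walk is never blocked and the counter ends at 0 or below. This depends only on marks strictly below $u$. We claim:

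(∗) If $z$ is not a $j$-witness for $u$, then the answer at $z$ is the same for all labels of $u$ that are at least $j$.

Indeed, until the walk is blocked, every label on it is at least the counter. A blocking line therefore has level exactly $U$, whatever the label of $u$. If the walk is never blocked, the counter ends at 1 or more, so the level of $z$ is nonzero.

Run the player with root level $d-1$, and define two counts.

- $F_j$ counts the flagged points whose parent has level at least $j+1$ and for which some $j$-witness is probed.
- $K_j$ counts the non-root lines that have $U=j$ and level $j$, and for which some $j$-witness is probed.

*Step 1: $\mathbb EF_0\le\eta Q$.* At most $Q$ points have a probed line below them. Whether a given point does is independent of its flag, since the flag affects no answer before the first such probe.

*Step 2: $K_j\le F_{j-1}$ for $j\ge1$.* Take a line $\ell$ counted by $K_j$ and a probed $j$-witness for it. Let $x$ be the first flagged point on the path from $\ell$ to that witness. All lines strictly between $\ell$ and $x$ have $U>j$, so the parent of $x$ has level at least $j$. The witness is a $(j-1)$-witness for $x$, so $x$ is counted by $F_{j-1}$. Moreover, $\ell$ is the nearest ancestor of $x$ with $U\le j$. Thus the map $\ell\mapsto x$ is injective.

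*Step 3: $\mathbb EF_j\le4d\eta\,\mathbb EK_j$ for $1\le j\le d-2$.* Fix a point $x$ and a child $\ell$. Let $\mathcal A$ be the event that $x$ is counted by $F_j$ and that its first probed $j$-witness $z$ lies in the subtree of $\ell$. On $\mathcal A$ we have $U_\ell>j$. So within that subtree, the $j$-witnesses for $x$ and for $\ell$ coincide.

Take an outcome in $\mathcal A$, remove the flag of $x$, and set $U_\ell=j$. The height of $x$ is at least $j$ both before and after the change. The level of $\ell$ is at least $j$ before, and exactly $j$ after.

Every probe that precedes $z$ keeps its answer. This is immediate outside the subtree of $x$. It follows from (∗) applied to $\ell$ inside the subtree of $\ell$, and from (∗) applied to $x$ in the rest of the subtree of $x$. So $z$ is still probed, and $\ell$ is now counted by $K_j$.

Let $\Gamma$ be the set of configurations of all the other marks for which $\ell$ is counted by $K_j$ when $x$ is unflagged and $U_\ell=j$. We have shown that $\Pr[\mathcal A]\le\eta\Pr[\Gamma]$. On the other hand, $\ell$ is counted by $K_j$ with probability at least $(1-\eta)\Pr[\Gamma]/(2d)\ge\Pr[\Gamma]/(4d)$. Summing over $(x,\ell)$ proves the step.

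*Conclusion.* By (∗), the runs with root levels $d-1$ and $d$ coincide unless a $(d-1)$-witness for the root is probed. In that case $F_{d-2}\ge1$, by the argument of Step 2. The three steps give $\mathbb EF_{d-2}\le(4d\eta)^{d-2}\eta Q$. □

### From the Prior to the Tree

*Proof of Lemma 3.3.* Fix $(S,\ell_0)$, and condition on $L(\ell_0)=j\in\{d-1,d\}$.

*Reducing the queries.* A *line query* lists the positions of the points of $Z$ on a line, with multiplicities. A *point sample* returns the position of a uniformly random point of $Z$. Every conditional query can be answered with at most one line query:

- With $k$ ones and $m-1$ small values, the answer is determined by the points on the corresponding line. The masses in $D_Z$ are normalized by $M$, so $|Z|$ is not needed.
- With $k-1$ ones and $m$ small values, the answer depends only on whether $Z$ has a point at the given position.
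- All other answers are the same for every regular $Z$.

A sample from $D_Z$ is weak with probability $b|Z|/M$. Replacing this probability by $b$ changes the whole run by $o(1)$ in total variation. It thus suffices to consider a deterministic algorithm that makes at most $Q$ line queries and point samples and never repeats a line query.

*An ideal experiment.* Initially only $\ell_0$ is labelled. The two operations are answered as follows.

- When $\ell$ is queried, give it a level from $\varphi$ if it has none. Create Poisson$(\Delta_{L(\ell)})$ new points at independent uniform positions on $\ell$, with independent heights from $q^*(\cdot\mid L(\ell))$. Label the other $m-1$ lines through each new point of height $h$ independently from $q(\cdot\mid h)$. Return the new points, along with any earlier point on $\ell$.
- For a point sample, create a point at a uniform position with height $h\sim P$. Label its $m$ lines independently from $q(\cdot\mid h)$.

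Abort if a line would be labelled twice, or if more than $R=T^{1/4}$ lines would be labelled. The expected number of labelled lines is bounded independently of $T$. Two distinct lines share at most one position, so the chance of labelling a line twice is $O(R/T)$. Hence the experiment aborts with probability $o(1)$.

A player of the tree game can simulate this experiment with $Q$ probes. She privately generates all positions, and all trees that start from samples or from unlabelled lines. In the tree of $\ell_0$, the number of new points on $\ell$ has a distribution that depends only on whether $L(\ell)=0$. By Lemma A.1 and (3), the ideal advantage is at most $Q(16d/(\rho n))^{d-1}+o(1)$.

*Comparing the experiments.* We compare transcript probabilities, as in Patarin (2008). A transcript records the answers, the heights of the returned points, and the levels of all lines that are queried or pass through a returned point.

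Fix a non-aborting ideal transcript with point set $Y$ and $s$ point samples. Put
$$\Pi=\prod_{\text{labelled }\ell\ne\ell_0}\varphi(L(\ell))\prod_{(x,h)\in Y}\mu(x,h).$$
Multiplying the probabilities of the ideal steps shows that its ideal probability is
$$\Pi\cdot\exp\Big(-\sum_{\text{queried }\ell}\Delta_{L(\ell)}\Big)M^{-s}.$$

Let $\Lambda$ be the sum of $\mu(x)$ over positions on queried lines. Let $Z'$ be the part of $Z$ off those lines. The real probability of the transcript is
$$\Pi\cdot\mathbb E\big[e^{-\Lambda}(|Y|+|Z'|)^{-s}\big],$$
where the expectation is conditional on the recorded levels. For sampled points off the queried lines, this uses the identity $\mathbb E[Xf(X)]=\mathbb E[X]\,\mathbb E[f(X+1)]$ for a Poisson variable $X$.

Each queried line has at most $R$ positions that lie on another labelled line. Therefore
$$\mathbb E\Lambda\le\sum_{\text{queried }\ell}\Delta_{L(\ell)}+\frac{QRW}T.$$
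Similarly $\mathbb E|Z'|\le M+RW$, and $|Y|\le R$. The integrand is jointly convex and decreasing in $(\Lambda,|Z'|)$. By Jensen's inequality, the ratio of the real probability to the ideal probability is at least
$$e^{-QRW/T}\left(1+\frac{R(1+W)}M\right)^{-Q}=1-o(1).$$
The two experiments are thus within $o(1)$ in total variation. Averaging over $(S,\ell_0)$ proves the lemma. □

All the $o(1)$ terms are at most $\mathrm{poly}(n,Q,W)\,T^{-1/4}$. Since $\log Q$ and $\log W$ are polynomial in $n$, it suffices to take $T=2^{\mathrm{poly}(n)}$.

## B Omitted Proofs From Section 4

*Proof of Theorem 4.1.* Define a measure $\omega$ on offers by $\int F\,d\omega=\sum_i\sum_g\mathbb E\,F(i,\boldsymbol v_{-i},g)$. Its total mass is $nJ$, and $\int g\,d\omega\le2n$. Define a measure $\psi$ on pairs $e\sim\boldsymbol v$ by the two equivalent formulas
$$\int F\,d\psi=\int\mathbb E\big[\mathbf 1[e\sim\boldsymbol v]F(e,\boldsymbol v)\,\big|\,e\big]\,d\omega=\mathbb E_{\boldsymbol v}\sum_{e\sim\boldsymbol v}F(e,\boldsymbol v).\tag{5}$$

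**Dynamics** Let $a_e(t)$ and $c_{\boldsymbol v}(t)$ be the probabilities that $\mathsf{Alive}(e,t)$ and $\mathsf{Free}(\boldsymbol v,t)$ return true. Let $A_e(t)$ and $C_{\boldsymbol v}(t)$ be the expected numbers of calls to $\mathsf{Alive}$ that they generate. The count $A_e$ includes the initial call. Each call to $\mathsf{Alive}$ makes one query.

Every call spawns calls only at earlier times, and at a rate of at most $\bar\lambda=\max\{\lambda2^J,nJ\}$. So the expected counts are at most $e^{\bar\lambda d}$, and all these functions are bounded and Lipschitz within each *phase* $[p-1,p)$.

Write $\langle F\rangle_e=\mathbb E[\mathbf 1[e\sim\boldsymbol v]F_{\boldsymbol v}\mid e]$. Conditioning on the next arrival gives
$$a_e'=-\frac\lambda g\,a_e\langle c\rangle_e,\qquad A_e'=\frac\lambda g\,a_e\langle C\rangle_e,\qquad c_{\boldsymbol v}'=-c_{\boldsymbol v}\sum_{e\sim\boldsymbol v}a_e,\qquad C_{\boldsymbol v}'=c_{\boldsymbol v}\sum_{e\sim\boldsymbol v}A_e.\tag{6}$$
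Initially $A_e(0)=1$, and $a_e(0)$ is the indicator that $e$ is admissible. The functions $a_e$ and $A_e$ are continuous across phases. At the start of each phase, $c_{\boldsymbol v}$ resets to 1 and $C_{\boldsymbol v}$ resets to 0.

**Risk** Let $G(t)=\int g\,a_e(t)\,d\omega$. By (5) and (6), $G'=\lambda\frac d{dt}\mathbb E\,c_{\boldsymbol v}$ within a phase. Thus
$$G(p-1)-G(p)=\lambda\,\mathbb E[1-c_{\boldsymbol v}(p^-)].$$
Each $a_e$ is nonincreasing, so $c_{\boldsymbol v}(p^-)\le\exp(-\sum_{e\sim\boldsymbol v}a_e(p))$. We also have $\min\{1,z\}\le2(1-e^{-z})$ for $z\ge0$. For $p\ge1$, the risk of rule $(\lambda,p)$ is therefore at most
$$\mathbb E\min\Big\{1,\sum_{e\sim\boldsymbol v}a_e(p)\Big\}\le\frac{2G(p-1)}\lambda.\tag{7}$$
For $p=0$, admissibility bounds the risk by $\int\beta\,a_e(0)\,d\omega\le\tau G(0)/\lambda$.

**Surviving value** Take a jointly IR auction with gain at least $\frac34\mathsf{OPT}$. Round each of its surcharges down to an offer value, or to zero. This gives a random set $O$ of offers, with at most one offer for each $(i,\boldsymbol v_{-i})$. Rounding turns $t$ into at least $t/2-\alpha/4$. Hence
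$$\mathbb E\int_Og\,d\omega\ge\frac{\mathsf{OPT}}8,\qquad\Pr[O\text{ hurts }\boldsymbol v]\le\alpha,\qquad\mathbb E\int_O\beta\,d\omega\le n\alpha.$$
Inadmissible offers contribute at most $\lambda n\alpha/\tau=d\lambda\alpha$ to the first quantity. During a phase,
$$-\frac d{dt}\int_Og\,a_e\,d\omega=\lambda\int\mathbf 1[e\in O]\,a_ec_{\boldsymbol v}\,d\psi\le-\lambda\frac d{dt}\mathbb E_{\boldsymbol v}\big[\mathbf 1[O\text{ hurts }\boldsymbol v]\,c_{\boldsymbol v}\big].$$
So each phase removes at most $\lambda\alpha$ more in expectation, and $G(d)\ge\mathsf{OPT}/8-2d\lambda\alpha$.

Let $\lambda^*$ be the power of two in $\big(\mathsf{OPT}/(64d\alpha),\ \mathsf{OPT}/(32d\alpha)\big]$. For $\lambda=\lambda^*$ we obtain
$$\frac{\mathsf{OPT}}{16}\le G(d)\le G(0)\le2n\le\frac{2\,\mathsf{OPT}}\alpha.$$
Some phase $p^*\ge1$ therefore satisfies
$$G(p^*-1)\le(32/\alpha)^{1/d}\,G(p^*).\tag{8}$$

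**Query count** Put $\bar A(t)=\int g\,A_e(t)\,d\omega$ and
$$I(t)=\lambda\int\big(A_ec_{\boldsymbol v}+a_eC_{\boldsymbol v}\big)\,d\psi.$$
We claim that $I$ is constant within each phase. By the first formula in (5),
$$\int A_e'c_{\boldsymbol v}\,d\psi=\int\frac\lambda g\,a_e\langle C\rangle_e\langle c\rangle_e\,d\omega=-\int a_e'C_{\boldsymbol v}\,d\psi.$$
By the second formula,
$$\int a_eC_{\boldsymbol v}'\,d\psi=\mathbb E_{\boldsymbol v}\Big[c_{\boldsymbol v}\Big(\sum_{e\sim\boldsymbol v}a_e\Big)\Big(\sum_{e\sim\boldsymbol v}A_e\Big)\Big]=-\int A_ec_{\boldsymbol v}'\,d\psi.$$
The four terms of $I'$ cancel, which proves the claim.

In phase $p$ we thus have $I=\lambda\int A_e(p-1)\beta(e)\,d\omega$. Admissible offers satisfy $\lambda\beta\le\tau g$, and inadmissible ones have $A_e=1$. So $I\le\tau\bar A(p-1)+\lambda nJ$. Since $\bar A'=\lambda\int a_eC_{\boldsymbol v}\,d\psi\le I$, induction gives
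$$\bar A(d)\le(1+\tau)^d(2n+d\lambda nJ).$$

We use only powers of two $\lambda\in\big(n/(64d),\ n/(32d\alpha)\big]$. This range contains $\lambda^*$. Stop each top-level call to $\mathsf{Alive}$, and return false, once it would exceed
$$Q_0=\frac{32(1+\tau)^d(2n+d\lambda nJ)}{n\alpha}$$
queries. Truncation cannot increase risk. By Markov's inequality, it lowers the expected total value of the successful offers by at most $n\alpha/32\le\mathsf{OPT}/32$.

A bidder's largest successful offer is worth at least half the sum of her successful offers. Hence the truncated rule $(\lambda^*,p)$ has gain at least
$$\frac12\Big(G(p)-\frac{\mathsf{OPT}}{32}\Big)\ge\frac{G(p)}4\ge\frac{\mathsf{OPT}}{64}.$$

**Choosing a rule** Define the *score* of a truncated rule as its gain times $\min\{1,\alpha/\text{risk}\}$. By (7) and (8), rule $(\lambda^*,p^*)$ has score at least
$$\min\left\{\frac{\mathsf{OPT}}{64},\ \frac{\alpha\lambda^*\alpha^{1/d}}{256}\right\}=\Omega\!\left(\frac{\alpha^{1/d}}d\right)\mathsf{OPT}.$$
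Rule $(\lambda^*,0)$ has score at least
$$\min\left\{\frac{\mathsf{OPT}}{64},\ \frac{\alpha\lambda^*}{4\tau}\right\}\ge\frac{\mathsf{OPT}}{256n}\ge\frac\alpha{256}.$$

There are $O(d\log(2/\alpha))$ candidate rules. Before bidding, run each of them on $(n/\alpha)^{O(1)}$ samples. By Hoeffding's inequality, with probability at least $1-\alpha/2$ every risk is estimated within $\alpha/4$ and every gain within $\alpha/10^4$.

Give a rule with estimated risk $\hat R$ the activation probability $\theta=\min\{1,\alpha/(2\hat R+\alpha/2)\}$. Choose the rule that maximizes $\theta$ times its estimated gain. Apply that rule with probability $\theta$, and run WCVCG otherwise.

When the estimates are accurate, every rule satisfies $\theta\cdot\text{risk}\le\alpha/2$ and $\theta\ge\frac13\min\{1,\alpha/\text{risk}\}$. The chosen rule then earns a constant fraction of the best score. Inaccurate estimates add at most $\alpha/2$ to the risk and at most halve the expected gain. So the auction is jointly $(1-\alpha,1)$-IR and has the claimed gain.

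Each run of a rule makes at most $nJQ_0$ queries, which gives the stated total. No surcharge depends on its own bidder's report, so the auction is IC. □
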